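\documentclass[reqno,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\title{Regularized Pauli tomography of random pure states:\\
condensation and choice of the entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
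\maketitle

\begin{abstract}
\noindent
A Haar-random pure state in dimension $D=2^n$ is observed through the exact
expectation values of $M\sim cD$ random Pauli strings, with $0<c<6$. We ask
how close to it is the compatible state that minimizes a convex
regularization. In the limit $n\to\infty$, we find the exact range of
fidelities produced by continuous, strictly convex, unitarily invariant
regularizations chosen independently of the data. We also compute the limiting
fidelity for every such trace entropy that varies regularly at zero with
positive index. The von Neumann and quadratic regularizations are the worst of
the whole class: their fidelity tends to $0$ for $c\le4$, and to
$(c-4)(c-2)(10-c)/32$ for $4<c<6$. Tsallis entropies of small order are the
best, and give a positive fidelity as soon as $c>1$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

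Let $n\in\mathbb N$, $D=2^n$, let $\rho$ be a density matrix on $\mathbb C^D$
and let $Q_1,\dots,Q_M$ be Pauli strings. For a continuous, strictly convex
$\varphi\colon[0,1]\to\R$, we study the minimizer of
\begin{equation}\label{eq:main}
\min\big\{\Tr[\varphi(\pi)]\ :\ \pi\in\Adm\big\},
\end{equation}
where the admissible states are
\[
\Adm:=\big\{\pi\ge0\ :\ \Tr[\pi]=1,\ \Tr[Q_i\pi]=\Tr[Q_i\rho],\ 1\le i\le M\big\}.
\]
Thus $\rho$ is an unknown state of which $M$ expectation values have been
measured, and $\varphi$ picks one of the states that reproduce them.

Problem \eqref{eq:main} is the case of zero Hamiltonian in the work of Caputo,
Gerolin, Monina, Pelikh and Portinale \cite{CGMPP}, who answered a question of
\cite{LMPW} by developing a duality theory for general convex $\varphi$. They
note that in this case the minimizer does not depend on the temperature, and
they compute it from $M=2D$ random Pauli strings for $\varphi(x)=x\log x$ and
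$\varphi(x)=x^2/2$. The two choices are compared there by the cost of the
computation. Once $\varphi$ is free, it is natural to compare them by their
output: \emph{how much of $\rho$ does the minimizer retain, and which $\varphi$
retains the most?}

With enough observables the choice is irrelevant. A pure state is determined by
$D$ times a power of $\log D$ random Pauli strings \cite{GLFBE,Liu}, and $\Adm$
is then a singleton; see also \cite{KKD}. For Gaussian observables, the conic
geometry of \cite{CRPW,ALMT} places the threshold of exact recovery at $M=6D$.
For incomplete data, maximum-entropy estimation is a standard tool \cite{TRH},
and its fidelity has been compared numerically with that of other estimators on
a few qubits \cite{PLTH}. Exact asymptotics for regularized estimators are
mostly available when the number of measurements is proportional to the number
of unknowns, which here would mean $M\asymp D^2$; see \cite{TOH}, and
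\cite{XMZK} for Bayesian matrix sensing. The closest work in spirit is that of
Celentano and Montanari \cite{CM}, who bound the error of all convex penalties
in Gaussian linear regression in that regime.

We answer the question for Haar-random pure states and $M\sim cD$, $0<c<6$. We
know of no earlier formula for the fidelity of \eqref{eq:main} in this range,
even for the von Neumann entropy and Gaussian observables.

\subsection{Contributions and organization of the paper}

The assumptions and the results are stated in Section~\ref{sec:setting}, and
Section~\ref{sec:prelim} collects the tools. The proofs have three parts.

\smallskip\noindent
\textbf{Comparison with Gaussian observables (Section~\ref{sec:comparison}).}
The least-squares residual over any deterministic, unitarily invariant, compact
convex set of states is the same for Pauli and Gaussian observables, up to an
error $O(D^{-\kappa})$. We use Lindeberg's replacement method, as in
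\cite{OT,MS}. The idea that a random signal can compensate for structured
measurements appears in \cite{DSL}.

\smallskip\noindent
\textbf{Range of the fidelity (Section~\ref{sec:range}).}
Up to majorization, the spectra of admissible states are asymptotically
described by one scalar inequality. This confines the fidelity of every
regularization between two explicit curves. The upper curve becomes positive
after $c=1$, and the lower one only after $c=4$.

\smallskip\noindent
\textbf{Dependence on the entropy (Section~\ref{sec:entropy}).}
For entropies that vary regularly at zero, the limiting fidelity depends only
on the index $a\in(0,1]$. The von Neumann and quadratic regularizations have
index one and lie on the lower curve. Entropies of small index lie on the upper
curve. For instance, at $M=2D$ both regularizations used in \cite{CGMPP} have
limiting fidelity $0$, while the optimum is $5/81$. At $M=4D$ they still have
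limiting fidelity $0$, while the optimum is about $0.479$.

\section{Setting and statement of the main results}\label{sec:setting}

For Hermitian $D\times D$ matrices we write $\langle A,B\rangle=\Tr[AB]$, and
$\|\cdot\|$, $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms.
Eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ are listed in \emph{decreasing}
order, and a \emph{spectrum} is a nonincreasing probability vector in $\R^D$.
The set of states is $\cS$, and $\cP$ is the set of the $D^2-1$ Pauli strings
other than $\Id$. We assume throughout that:
\begin{enumerate}
\item $n\to\infty$ and $M/D\to c\in(0,6)$;
\item $Q_1,\dots,Q_M$ are independent and uniform in $\cP$;
\item $\rho=|v\rangle\langle v|$, where $v$ is uniform on the unit sphere of
$\mathbb C^D$ and independent of the $Q_i$.
\end{enumerate}
The \emph{fidelity} of a state $\pi$ is $\langle\rho,\pi\rangle$. We abbreviate
``with probability tending to one'' to w.h.p., and usually omit the dependence
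of sequences on $D$.

\begin{defin}[Regularizations]
A \emph{regularization} is a deterministic sequence of continuous, strictly
convex functions $\Phi\colon\cS\to\R$ that are invariant under unitary
conjugation. We denote by $\pi^\Phi$ the minimizer of $\Phi$ on $\Adm$, and
write $\pi^\varphi$ when $\Phi=\Tr[\varphi(\cdot)]$.
\end{defin}

No relation between the functions $\Phi$ in different dimensions is required.
Set
\begin{equation}\label{eq:mpm}
m_-:=\frac{(c-4)_+}{2},\qquad
m_+:=\begin{cases}0,&c\le1,\\[1mm]
\tfrac19\big(\sqrt{3c-2}-1\big)^2,&c>1,\end{cases}
\qquad
f_c(m):=m\,\frac{c-1-m^2}{c-2m}.
\end{equation}

\begin{theo}[Bounds for all regularizations]\label{thm:range}
For every regularization $\Phi$ and every $\eps>0$, w.h.p.
\[
f_c(m_-)-\eps\le\langle\rho,\pi^\Phi\rangle\le f_c(m_+)+\eps .
\]
In particular, the fidelity tends to zero in probability if $c\le1$.
\end{theo}

The position of $\pi^\varphi$ in this interval is decided by the behavior of
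$\varphi$ near zero.

\begin{defin}[Index]
Let $\varphi\colon[0,1]\to\R$ be continuous and strictly convex, and put
$\eta(x):=(1-x)\varphi(0)+x\varphi(1)-\varphi(x)$. We say that $\varphi$ has
\emph{index} $a\in(0,1]$ if $\eta(tx)/\eta(x)\to t^a$ as $x\to0^+$, for every
$t>0$.
\end{defin}

Both $x\log x$ and $x^2/2$ have index one. The Tsallis function
$(x^a-x)/(a-1)$, with $a>0$ and $a\ne1$, has index $\min(a,1)$.

Let $\mu$ be the semicircle law on $[-2,2]$, and let $1<c<6$. For $0<a<1$ and
$m\in[m_-,m_+]$ define
\begin{equation}\label{eq:Ea}
\begin{aligned}
E_a(m)&:=(1-m)\inf_{z>2}\big(z-\sqrt{c-2m}\big)N_a(z),\\
N_a(z)&:=\Big(\int(z-y)^{-\frac a{1-a}}\,d\mu(y)\Big)^{\frac{1-a}a}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:E}, the function $E_a$ has a unique maximizer
$m_a\in[m_-,m_+]$. We also set $m_1:=m_-$.

\begin{theo}[Limiting fidelity and condensation]\label{thm:limit}
Let $1<c<6$, and let $\varphi$, independent of $D$, have index $a\in(0,1]$. The
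following limits hold in probability.
\begin{itemize}
\item[1)] (Fidelity) $\langle\rho,\pi^\varphi\rangle\to f_c(m_a)$.
\item[2)] (Condensation) If $m_a<m_+$, then $\lambda_1(\pi^\varphi)\to m_a$ and
$\lambda_2(\pi^\varphi)\to0$.
\end{itemize}
\end{theo}

When $0<m_a<m_+$, the minimizer therefore has exactly one macroscopic
eigenvalue, and the corresponding eigenvector has limiting squared overlap
$f_c(m_a)/m_a$ with $v$.

\begin{theo}[Worst and best entropies]\label{thm:explicit}
Let $1<c<6$.
\begin{itemize}
\item[1)] (Worst) We have $m_1=m_-<m_+$. Every $\varphi$ of index one attains
the lower bound of Theorem~\ref{thm:range}, which equals
$(c-4)_+(c-2)(10-c)/32$.
\item[2)] (Index one half) We have $m_{1/2}=(c-2)_+/4<m_+$.
\item[3)] (Best) If
\[
0<a\le\frac{2\sqrt{m_+}}{3(1+\sqrt{m_+})},
\]
then $m_a=m_+$. Every $\varphi$ of such an index attains the upper bound of
Theorem~\ref{thm:range}, which equals $m_+^{3/2}(2-\sqrt{m_+})>0$.
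\item[4)] (Full range) The map $a\mapsto m_a$ is continuous on $(0,1]$. Hence
every number in $[f_c(m_-),f_c(m_+)]$ is the limiting fidelity of a Tsallis or
of the von Neumann entropy.
\end{itemize}
\end{theo}

The table shows rounded values of these limits. All of them tend to $1$ as
$c\to6$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $c=2$ & $c=3$ & $c=4$ & $c=5$\\
\midrule
von Neumann, quadratic & $0$ & $0$ & $0$ & $0.469$\\
Tsallis of order $1/2$ & $0$ & $0.194$ & $0.458$ & $0.737$\\
best regularization & $0.062$ & $0.240$ & $0.479$ & $0.741$\\
\bottomrule
\end{tabular}
\end{center}

\begin{rem}[Scope]
The theorems concern exact data and Haar-random pure targets, and give no rate
of convergence. The three targets simulated in \cite{CGMPP} are specific states
and are not covered. The upper bound applies to $\pi^\Phi$ itself, and not to
estimators obtained by processing it further.
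\end{rem}

\section{Preliminaries}\label{sec:prelim}

By a \emph{Gaussian observable} we mean a copy of
\[
G:=(D^2-1)^{-1/2}\sum_{P\in\cP}g_PP,
\]
where the $g_P$ are standard Gaussians, independent of each other and of $v$.
This is the traceless part of a GUE matrix, and it has the same second moments
as a uniform $Q\in\cP$:
\begin{equation}\label{eq:cov}
\E\langle G,X\rangle^2=\E\langle Q,X\rangle^2=\frac{D}{D^2-1}\|X^\circ\|_2^2,
\qquad X^\circ:=X-\frac{\Tr X}{D}\Id .
\end{equation}
Split $[-2,2]$ into intervals $I_1,\dots,I_D$ of equal $\mu$-measure, numbered
from the right, and let $\gamma_j:=D\int_{I_j}y\,d\mu$. Then
$\sum_j\gamma_j=0$. For a spectrum $x$ we set
\[
w(x):=\sum_{j=1}^Dx_j(2-\gamma_j)\ge0 .
\]
We use the following classical facts, see \cite{AGZ} and
\cite[Theorem~2.1]{BGN}. Almost surely,
$\max_j|\lambda_j(G)-\gamma_j|\to0$, $\langle G,\rho\rangle\to0$, and
\[
\lambda_1(t\rho+sG)\to2s+\frac{(t-s)_+^2}{t}\qquad\text{for all }s,t>0 .
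\]
By interlacing, $\lambda_j(t\rho+sG)=s\gamma_j+o(1)$ uniformly in $j\ge2$. Von
Neumann's trace inequality then gives, almost surely, for all $s,t>0$ and
uniformly in the spectrum $x$,
\begin{equation}\label{eq:align}
\max_{\lambda(\pi)=x}\langle\pi,t\rho+sG\rangle
=s\big(2-w(x)\big)+x_1\frac{(t-s)_+^2}{t}+o(1).
\end{equation}

A \emph{mixed family} is a family $(Q_i)$ of at most $M$ observables,
independent of each other and of $v$, of which a prescribed number are uniform
in $\cP$ and the others are Gaussian. We write
\[
\cA X:=(\langle Q_i,X\rangle)_i,\qquad
\cA^*\alpha:=\sum_i\alpha_iQ_i,\qquad
\Lambda:=1+\max_{|\alpha|\le1}\|\cA^*\alpha\|=1+\max_{\sigma\in\cS}|\cA\sigma| .
\]
Constants denoted by $C$ are independent of $D$, and are absolute when they
appear as exponents. The next estimate is of the type used for restricted
isometries in \cite{Liu}. We include a proof, in which the net comes from
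matrix multiplicative weights as in \cite{ACHKN}.

\begin{lem}[Norm of the measurement map]\label{lem:norm}
For every mixed family and every $p<\infty$, we have
$\|\Lambda\|_{L^p}\le C_pn^{3/2}$.
\end{lem}

\begin{proof}
It suffices to treat the two kinds of observables separately. In the Gaussian
case, $\langle u|\cA^*\alpha|u\rangle$ is a centered Gaussian of variance at
most $2/D$ for unit vectors $u$ and $\alpha$. A union bound over nets of
cardinality $e^{O(D)}$ gives $\|\Lambda\|_{L^p}\le C_p$.

In the Pauli case, fix $t\in(0,1]$ and $\sigma\in\cS$. The function
$Y\mapsto\log\Tr e^Y-\langle\sigma,Y\rangle$ is nonnegative, equals $\log D$ at
zero, and has second derivative at most one in each direction $P\in\cP$. Let
$\sigma_Y:=e^Y/\Tr e^Y$. If $|\langle P,\sigma_Y-\sigma\rangle|>t/2$, one of
the steps $Y\mapsto Y\pm tP/2$ lowers the function by at least $t^2/8$.
Starting from zero, after at most $8t^{-2}\log D$ steps no such $P$ is left.
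Hence there is a deterministic set of at most $e^{Cn^2/t^2}$ states which
approximates every state within $t/2$ on all of $\cP$.

For $\sigma'$ in this set, $\sum_P\langle P,\sigma'\rangle^2\le D$. The number
$N$ of indices with $|\langle Q_i,\sigma'\rangle|>t/2$ is thus binomial with
mean at most $C/t^2$, and $\E e^N\le e^{C/t^2}$. Consequently
$N_t:=\max_{\sigma\in\cS}\#\{i:|\langle Q_i,\sigma\rangle|>t\}$ satisfies
$\E e^{N_t}\le e^{Cn^2/t^2}$, and so $\|N_t\|_{L^p}\le C_pn^2/t^2$. We conclude
from $|\cA\sigma|^2\le4^{-n}M+\sum_{j=1}^n4^{1-j}N_{2^{-j}}$.
\end{proof}

An \emph{invariant set} is a deterministic, nonempty, compact convex
$K\subset\cS$ that is stable under unitary conjugation. Its support function
$h_K(Y):=\max_{\pi\in K}\langle\pi,Y\rangle$ can be smoothed with bounds that
do not depend on $K$.

\begin{prop}[Smoothing]\label{prop:smooth}
Let $K$ be an invariant set and $L\ge n$ an integer. There is a smooth, convex,
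unitarily invariant function $\Psi$ on Hermitian matrices such that
$|\Psi(Y)-h_K(Y)|\le2(1+\|Y\|)/L$ and, with absolute constants $C_j$,
\[
|d^j\Psi(Y)[X_1,\dots,X_j]|\le C_jL^{3(j-1)}\|X_1\|\cdots\|X_j\|,\qquad j\ge1 .
\]
\end{prop}

\begin{proof}
Let $A_k(Y)$ be the mean of the $k$ largest eigenvalues of $Y$. By the trace
inequality and summation by parts, $h_K(Y)=\max_\nu\sum_k\nu_kA_k(Y)$. Here
$\nu$ runs over the probability vectors $\nu_k=k(x_k-x_{k+1})$, where $x$ is
the spectrum of an element of $K$ and $x_{D+1}=0$. Round the partial sums of
each $\nu$ down to multiples of $1/L$. This produces a set $\mathcal N$ of at
most $D^L$ probability vectors. As $k\mapsto A_k(Y)$ is monotone, the maximum
changes by at most $2\|Y\|/L$.

Let $e_k(Z)$ be the $k$-th elementary symmetric function of the eigenvalues of
$\exp Z$, with $e_0=1$, and let $B_k:=k^{-1}\log e_k$. For Hermitian $Z$, the
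number $e_k(Z)$ is the trace of the exponential of the Hermitian operator
induced linearly by $Z$ on $\bigwedge^k\mathbb C^D$. So $B_k$ is convex, and
$A_k\le B_k\le A_k+\log D$. Define
\[
B(Z):=\log\sum_{\nu\in\mathcal N}\exp\Big(\sum_k\nu_kB_k(Z)\Big),
\qquad\Psi(Y):=L^{-3}B(L^3Y).
\]
Then $\Psi$ is convex and unitarily invariant. It differs from the maximum over
$\mathcal N$ by at most $L^{-3}(L+1)\log D\le2/L$.

To bound the derivatives, let $Z=Y+\mathrm iY'$ with $Y,Y'$ Hermitian and
$\|Y'\|<\pi/2$. The eigenvalues $z_i$ of $\exp Z$ have positive real part. By
the Gauss--Lucas theorem, the $(D-j)$-th derivative $p$ of $\prod_i(t+z_i)$ has
its roots in the open left half-plane. Hence $e_j\ne0$, and
$p'(0)/p(0)=(D-j+1)e_{j-1}/e_j$ has positive real part. With the principal
logarithm, the formula $B_k=k^{-1}\sum_{j\le k}\log(e_j/e_{j-1})$ extends $B_k$
holomorphically to this tube, with $|\operatorname{Im}B_k|<\pi/2$. Every term
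of the sum defining $B$ then has positive real part, so $B$ extends as well,
with $|\operatorname{Im}B|<\pi/2$. The tube contains the complex operator-norm
ball of radius $\pi/2$ around every Hermitian matrix. The
Borel--Carath\'eodory inequality on complex lines and polarization bound $d^jB$
by an absolute constant for each $j\ge1$. Rescaling gives the claim.
\end{proof}

\section{Comparison with Gaussian observables}\label{sec:comparison}

For an invariant set $K$, $\beta\in[1,2]$ and $\theta\in[-1,1]$, consider
\begin{equation}\label{eq:V}
V:=\min_{\pi\in K}\Big\{\frac12|\cA(\pi-\beta\rho)|^2+\theta\langle\rho,\pi\rangle\Big\},
\end{equation}
where $\cA$ is formed with the $M$ Pauli strings. Let $V^G$ be the same
quantity for $M$ Gaussian observables.

\begin{theo}[Universality]\label{thm:univ}
There is an absolute constant $\kappa>0$ such that, for all $K,\beta,\theta$ as
above, some deterministic number $\bar V$ satisfies
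\[
\E|V-\bar V|+\E|V^G-\bar V|\le CD^{-\kappa}.
\]
\end{theo}

\begin{proof}
\underline{Step 1: the dual problem}. By the minimax theorem,
\[
-V=\min_\alpha\Big\{\frac12|\alpha|^2+h_K(\cA^*\alpha-\theta\rho)
-\beta\langle\rho,\cA^*\alpha\rangle\Big\}.
\]
With $\Psi$ from Proposition~\ref{prop:smooth}, define for any mixed family the
convex function
\[
J(Y):=\min_\alpha\Big\{\frac12|\alpha|^2+\Psi(Y+\cA^*\alpha-\theta\rho)
-\beta\langle\rho,Y+\cA^*\alpha\rangle\Big\}.
\]
Both $h_K$ and $\Psi$ are $C$-Lipschitz in operator norm, so the minimizers of
both problems satisfy $|\alpha|\le C\Lambda$. Therefore
\begin{equation}\label{eq:smootherr}
|V+J(0)|\le C\Lambda^2/L
\end{equation}
for the Pauli family, and likewise for $V^G$ and the Gaussian family.

\smallskip
\underline{Step 2: concentration in the continuous variables}. We write
$X=O_*(r)$ if $\|X\|_{L^p}\le C_pL^Cr$ for all finite $p$, with an exponent $C$
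independent of $p$. Such bounds can be multiplied, and $\Lambda=O_*(1)$ by
Lemma~\ref{lem:norm}. All estimates below are uniform in the mixed family and
in the Pauli strings that appear as directions.

Let $\xi$ consist of $v$ and the Gaussian observables, with the Euclidean norm
built from $|\cdot|$ and $\|\cdot\|_2$. We measure $Y$ in operator norm. The
function minimized in the definition of $J$ is smooth in $(Y,\xi,\alpha)$, and
its Hessian in $\alpha$ is at least the identity. At the minimizer, its
derivatives of orders one to four are bounded by $C(L+\Lambda+\|Y\|)^C$. By
repeated differentiation of the optimality condition, the derivatives of $J$ in
$(Y,\xi)$ of orders one to four obey a bound of the same form.

The law of $\xi$ is a product of the uniform measure on the sphere and of
Gaussian measures of variance at most $2/D$. It satisfies a Poincar\'e
inequality with constant $C/D$. Applied to powers, this gives
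$\|X-\E_\xi X\|_{L^p}\le C_pD^{-1/2}\|\nabla_\xi X\|_{L^p}$ for $p\ge2$. Hence,
for $0\le j\le3$ and $X_1,\dots,X_j\in\cP$,
\begin{equation}\label{eq:poinc}
d^jJ(0)[X_1,\dots,X_j]-\E_\xi\,d^jJ(0)[X_1,\dots,X_j]=O_*(D^{-1/2}).
\end{equation}
The same holds if the $X_i$ are equal to a new independent Gaussian observable,
which we then include in $\xi$.

\smallskip
\underline{Step 3: Pauli symmetry}. Let $R\in\cP$. Replacing $v$ by $Rv$ and
conjugating the Gaussian observables by $R$ preserves the law of $\xi$. It
transforms $J(Y)$ into $J(RYR)$, because conjugation by $R$ changes each Pauli
observable by a sign, which is absorbed in $\alpha$. For distinct $P,Q\in\cP$,
some $R$ anticommutes with $Q$ and commutes with $P$. Thus each of the
following three quantities has zero mean in $\xi$, and \eqref{eq:poinc} gives
\begin{equation}\label{eq:small}
dJ(0)[Q],\quad d^2J(0)[P,Q],\quad d^3J(0)[P,P,Q]\ =\ O_*(D^{-1/2}).
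\end{equation}
The first bound also holds when $Q$ is a new Gaussian observable, since $Q$ is
centered.

\smallskip
\underline{Step 4: adding an observable}. Adding $Q$ to the family replaces $J$
by
\[
J^+(Y)=\min_{t\in\R}\big\{t^2/2+J(Y+tQ)\big\}.
\]
Put $r(Q):=dJ(0)[Q]$ and $h(Q):=d^2J(0)[Q,Q]\ge0$. At $Y=0$ the minimizer $t_*$
satisfies $|t_*|\le|r(Q)|$. By Taylor's formula, for Pauli or Gaussian $Q$,
\begin{equation}\label{eq:incr}
J^+(0)-J(0)=-\frac{r(Q)^2}{2(1+h(Q))}+O_*(D^{-3/2}).
\end{equation}
In particular, this increment is $O_*(D^{-1})$. For distinct $P,Q\in\cP$ we
also have
\begin{equation}\label{eq:hincr}
d^2J^+(0)[P,P]=d^2J(t_*Q)[P,P]-\frac{\big(d^2J(t_*Q)[P,Q]\big)^2}{1+d^2J(t_*Q)[Q,Q]}
=h(P)+O_*(D^{-1}).
\end{equation}
Indeed, the first term is $h(P)+t_*\,d^3J(0)[P,P,Q]+O_*(D^{-1})$, and
\eqref{eq:small} bounds both the term linear in $t_*$ and the numerator of the
fraction.

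We apply the Efron--Stein inequality \cite{BLM} to the independent blocks given
by $\xi$ and by the individual Pauli observables. The block $\xi$ is controlled
by \eqref{eq:poinc}. For a Pauli observable $Q_i$, we compare with the family
from which $Q_i$ is removed and use \eqref{eq:incr} and \eqref{eq:hincr}. The
event $Q_i=P$ has probability at most $2D^{-2}$, and on it $h(P)$ changes by
$O_*(1)$. Each Pauli block thus contributes at most $CL^CD^{-2}$, and for every
mixed family
\begin{equation}\label{eq:var}
\Var J(0)+\Var h(P)\le CL^CD^{-1},\qquad P\in\cP .
\end{equation}

\smallskip
\underline{Step 5: replacement}. Up to signs, Clifford conjugations permute
$\cP$ transitively and preserve the joint law of $\rho$ and the mixed family.
Hence $\bar h:=\E h(P)$ is independent of $P$. Let $Q$ be a new independent
observable. We claim that
\[
\|h(Q)-\bar h\|_{L^2}\le CL^CD^{-1/2}.
\]
For uniform $Q\in\cP$ this is \eqref{eq:var}. For Gaussian $Q$, the mean
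$\E_\xi h(Q)$ is the average of $\E_\xi h(P)$ over $P\in\cP$, and we use
\eqref{eq:poinc} and \eqref{eq:var}. In both cases \eqref{eq:incr} gives
\[
\E[J^+(0)-J(0)]=-\frac{\E\,r(Q)^2}{2(1+\bar h)}+O(L^CD^{-3/2}).
\]
By \eqref{eq:cov}, the main term is the same for the two laws of $Q$. Replacing
the $M$ observables one at a time therefore changes $\E J(0)$ by
$O(L^CD^{-1/2})$.

Let $\bar V:=-\E J(0)$ for the Pauli family. By \eqref{eq:smootherr} and
\eqref{eq:var}, the quantity to be estimated is at most $C(n^3/L+L^CD^{-1/2})$.
We take $L=\max(n,\lceil D^{2\kappa}\rceil)$ with $\kappa$ small.
\end{proof}

We now use the convex Gaussian min-max theorem \cite[(16) and (21)]{TOH}, which
builds on Gordon's inequality \cite{Gor}. Let a continuous convex-concave
function $\chi$ be given on a product of compact convex sets, and let
$\mathbf G,\mathbf g,\mathbf h$ have independent standard Gaussian entries. Put
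\[
T=\min_{u}\max_{\alpha}\{\alpha\cdot\mathbf Gu+\chi(u,\alpha)\},\qquad
T'=\min_{u}\max_{\alpha}\{|u|\,\mathbf g\cdot\alpha+|\alpha|\,\mathbf h\cdot u+\chi(u,\alpha)\}.
\]
The theorem states that $\Prob(T<t)\le2\Prob(T'\le t)$ and
$\Prob(T>t)\le2\Prob(T'\ge t)$ for all real $t$.

We apply it conditionally on $v$, with
$u_P=(D^2-1)^{-1/2}\langle P,\pi-\beta\rho\rangle$ and
$\chi=\theta\langle\rho,\pi\rangle-|\alpha|^2/2$. The variable $\alpha$ runs
over a ball whose radius we send to infinity; both values are eventually
constant in the radius. The two inequalities thus hold for $T=V^G$ and
\begin{gather*}
T'=\min_{\pi\in K}\Big\{\frac12\Gamma_\beta(\pi)_+^2+\theta\langle\rho,\pi\rangle\Big\},\\
\Gamma_\beta(\pi):=\sqrt{\tfrac{D}{D^2-1}}\,|\mathbf g|\,\|(\pi-\beta\rho)^\circ\|_2
-\langle G,\pi-\beta\rho\rangle .
\end{gather*}
Almost surely, $\limsup\sup_\cS|\Gamma_\beta-\Gamma|\le\sqrt c\,(\beta-1)$,
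where
\[
\Gamma(\pi):=\sqrt c\,\|\pi-\rho\|_2-\langle G,\pi\rangle .
\]
For a given realization of the random matrices, call a sequence of states
\emph{$\Gamma$-feasible} if it is defined for infinitely many $D$ and satisfies
$\limsup\Gamma(\pi)\le0$.

\begin{cor}[Transfer to Pauli observables]\label{cor:transfer}
Let $K$ be a sequence of invariant sets.
\begin{itemize}
\item[1)] Suppose that $\limsup\min_K\Gamma\le-\delta$ almost surely, for a
constant $\delta>0$. Then, for some constant $\beta>1$, w.h.p.\ there is
$\pi'\in K$ with $|\cA(\pi'-\beta\rho)|\le D^{-\kappa/3}$.
\item[2)] Let $0\le p_-\le p_+\le1$. Suppose that, almost surely, all limit
points of the fidelity along $\Gamma$-feasible sequences in $K$ lie in
$[p_-,p_+]$. Then, for every $\eps>0$, w.h.p.\ all states in $K\cap\Adm$ have
fidelity in $[p_--\eps,p_++\eps]$.
\item[3)] If almost surely $K$ contains no $\Gamma$-feasible sequence, then
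$K\cap\Adm=\emptyset$ w.h.p.
\end{itemize}
\end{cor}

\begin{proof}
We prove 1). Take $\theta=0$ and $\beta\in(1,2]$ with
$\sqrt c\,(\beta-1)<\delta$. Then $T'=0$ w.h.p., and hence $V^G=0$ w.h.p.
Theorem~\ref{thm:univ} gives $\E V\le CD^{-\kappa}$, and we use Markov's
inequality.

We prove 2). The assumption provides a constant $\delta\in(0,1)$ with the
following property for large $D$: with probability at least $9/10$, all
$\pi\in K$ with $\Gamma_1(\pi)\le\delta$ have fidelity in
$[p_--\eps,p_++\eps]$. Take $\beta=1$ and $\theta=\delta^2/2$. On this event
$T'\ge\theta(p_--\eps)$, because the remaining states cost at least $\theta$.
Thus $V^G\ge\theta(p_--2\eps)$ with probability at least $4/5$, and
Theorem~\ref{thm:univ} yields $V\ge\theta(p_--3\eps)$ w.h.p. Since
$V\le\theta\langle\rho,\pi\rangle$ for all $\pi\in K\cap\Adm$, and $\eps$ is
arbitrary, the lower bound follows. For the upper bound take
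$\theta=-\delta^2/2$. The remaining states now cost at least zero, so
$T'\ge\theta(p_++\eps)$, and we argue in the same way.

For 3), apply 2) with $p_-=p_+=0$ and with $p_-=p_+=1$.
\end{proof}

\section{Admissible spectra and range of the fidelity}\label{sec:range}

For $m\in[0,1]$ define
\[
W(m):=2-\inf_{s>0}R_m(s),\qquad R_m(s):=\frac{cs^2+1+m^2-2m(1-s)_+^2}{2s}.
\]

\begin{lem}[The function $W$]\label{lem:W}
The function $W$ is continuous, strictly increasing on $[0,m_+]$ and strictly
decreasing on $[m_+,1]$, with $m_+<1$ and $0<W(m_+)<2$. For $m<1$ the infimum
is attained at a unique point $s(m)$. On $[0,m_+]$ we have $W(m)\ge0$ if and
only if $m\ge m_-$, and $f_c(m)=m(1-s(m)^2)_+$ is nondecreasing. If $c>1$, then
$m_-<m_+$, and on $[m_-,m_+]$
\begin{equation}\label{eq:W}
W(m)=(1-m)(2-b),\qquad b:=\sqrt{c-2m}\in[1,2],\qquad W''\le-\tfrac12 .
\end{equation}
Moreover $b=1+\sqrt m$ at $m=m_+$.
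\end{lem}

\begin{proof}
The function $2R_m'(s)$ equals $c-2m-(1-m)^2/s^2$ for $s\le1$, and
$c-(1+m^2)/s^2$ for $s\ge1$. It is strictly increasing when $m<1$. If
$1+m^2\ge c$, we get $W(m)=2-\sqrt{c(1+m^2)}$, which decreases strictly. This
settles the case $c\le1$.

If $1+m^2<c$, then $W(m)=(1-m)(2-b)$ and, for $m<1$, $s(m)=(1-m)/b<1$.
Differentiating,
\[
bW'=(b-1)^2-m,\qquad s'=\frac{s/b-1}{b},\qquad W''=\frac{s/b-2}{b}.
\]
Where $b\le1$, we have $(b-1)^2<m^2\le m$, so $W'<0$. Where $b\ge1$, the
function $(b-1)^2-m$ decreases strictly. It vanishes when $b=1+\sqrt m$, that
is, when $c=1+2\sqrt m+3m$, and this means $m=m_+$. As $c<6$, we have $m_+<1$
and $b(m_+)<2$. The other claims follow from $s\le1\le b$ on $[0,m_+]$, and
from the equivalence of $b\le2$ and $m\ge m_-$.
\end{proof}

We define the \emph{margin} of a spectrum $x$, or of a state with this
spectrum, by
\[
\Delta(x):=W(x_1\wedge m_+)-w(x).
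\]
We next show that a positive margin is sufficient for $x$ to majorize an
admissible spectrum, and that admissible states have an asymptotically
nonnegative margin.

\begin{prop}[Existence of admissible states]\label{prop:exist}
Let $x$ be a deterministic sequence of spectra with $\liminf\Delta(x)>0$. Then
w.h.p.\ $\Adm$ contains a state whose spectrum is majorized by $x$.
\end{prop}

\begin{proof}
The states with spectrum majorized by $x$ form an invariant set $K$. Passing to
subsequences, we may assume that $x_1\wedge m_+\to m$.

\underline{Step 1}. Let $k:=\lceil\sqrt D\rceil$. We obtain a spectrum $x'$ by
changing the first $k$ entries of $x$ and keeping their sum. The entry $x_1'$
is the larger of $x_1\wedge m_+$ and the mean of these entries, and
$x_2'=\dots=x_k'$. Then $x'$ is majorized by $x$, $x_1'\to m$ and
$|x'|^2\to m^2$. Also $w(x')=w(x)+o(1)$, since $\gamma_k\to2$.

Let $s=s(m)$, and let $\pi\in K$ attain the maximum in \eqref{eq:align} for
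$x'$ and $t=1$. Then, almost surely,
\begin{align*}
2s\,\Gamma(\pi)&\le cs^2+\|\pi-\rho\|_2^2-2s\langle G,\pi\rangle
=cs^2+1+|x'|^2-2\langle\pi,\rho+sG\rangle\\
&=2s\big(R_m(s)-2+w(x)\big)+o(1)=-2s\,\Delta(x)+o(1).
\end{align*}
Corollary~\ref{cor:transfer} provides $\beta>1$ and, w.h.p., a state
$\pi'\in K$ with $|\cA(\pi'-\beta\rho)|\le D^{-\kappa/3}$.

\underline{Step 2}. We correct $\pi'$ so that the constraints hold exactly.
Summing over the distinct sampled strings, put
\[
Z:=\frac1D\sum_{P\in\{Q_1,\dots,Q_M\}}\langle P,\beta\rho-\pi'\rangle P,
\qquad\sigma:=\frac{\Id}{D}+\frac{Z}{\beta-1}.
\]
The matrix $\pi'':=\beta^{-1}\pi'+(1-\beta^{-1})\sigma$ has trace one and
satisfies $\cA\pi''=\cA\rho$. It remains to show that $\sigma\in K$ w.h.p.

For large $D$ we have $\sum_j(x_j-1/D)\gamma_j=2-w(x)\ge2-W(m_+)>0$. Hence
$\sum_j|x_j-1/D|\ge2\delta_0$ for a constant $\delta_0>0$. The concave function
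$l\mapsto\sum_{j\le l}(x_j-1/D)$ vanishes at $0$ and $D$, and its maximum is at
least $\delta_0$. It is therefore at least $\delta_0\min(l,D-l)/D$. The
corresponding sum for $\sigma$ is at most $\min(l,D-l)\|Z\|/(\beta-1)$. Since
$D\|Z\|\le\Lambda D^{-\kappa/3}\to0$ in probability, the eigenvalues of
$\sigma$ are majorized by $x$ w.h.p.
\end{proof}

\begin{prop}[Feasible sequences]\label{prop:feas}
Almost surely, the following holds. Let $\pi$ be a $\Gamma$-feasible sequence
with spectra $x$, such that $x_1\to m$, $w(x)\to w$ and
$\langle\rho,\pi\rangle\to p$. Then $w\le W(m)$. If $w=W(m)$ and $m<1$, then
$p=m(1-s(m)^2)_+$.
\end{prop}

\begin{proof}
If $m=1$, then $w=0\le W(1)$. Let $m<1$. Along a subsequence,
$\|\pi-\rho\|_2\to\sqrt c\,s$ for some $s>0$, and
$\langle G,\pi\rangle\to\zeta$. Feasibility gives $\zeta\ge cs$, and expanding
the square gives $cs^2\ge1+m^2-2p$. By \eqref{eq:align},
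\begin{equation}\label{eq:tilt}
tp+s\zeta\le s(2-w)+m\frac{(t-s)_+^2}{t}\qquad\text{for all }t>0 .
\end{equation}
At $t=1$ we obtain
\[
2s(2-w)+2m(1-s)_+^2\ge2p+2s\zeta\ge1+m^2+cs^2 .
\]
Hence $2-w\ge R_m(s)\ge2-W(m)$. If $w=W(m)$, then $s=s(m)$ and \eqref{eq:tilt}
is an equality at $t=1$. Both sides are differentiable in $t$, so their
derivatives agree there. This is the formula for $p$.
\end{proof}

\begin{cor}[Margin of admissible states]\label{cor:margin}
For every $\eps>0$, w.h.p.\ all states in $\Adm$ have margin at least $-\eps$.
\end{cor}

\begin{proof}
For $m\in[0,1]$, consider the states whose spectrum satisfies $x_1\le m$ and
$w(x)\ge W(m\wedge m_+)+\eps/2$. Since
$\pi\mapsto\sum_j\gamma_j\lambda_j(\pi)$ is convex, they form an invariant set
or the empty set. By Proposition~\ref{prop:feas} and Lemma~\ref{lem:W}, this
set contains no $\Gamma$-feasible sequence, so w.h.p.\ it does not meet $\Adm$.
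By uniform continuity of $W$, finitely many values of $m$, independent of $D$,
cover all states of margin less than $-\eps$.
\end{proof}

We can now prove the first main result.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
We regard $\Phi$ also as a function of the spectrum. For $0<\delta<W(m_+)$ and
large $D$, let $\ell(\delta):=\min\{\Phi(x):\Delta(x)\ge\delta\}$; pure states
satisfy the constraint. As $\Phi$ is monotone under majorization,
Proposition~\ref{prop:exist} gives $\Phi(\pi^\Phi)\le\ell(\delta)$ w.h.p. By a
diagonal argument, there is a positive deterministic sequence $\delta_D\to0$
such that
\begin{equation}\label{eq:K}
\pi^\Phi\in K^\Phi:=\{\pi\in\cS:\Phi(\pi)\le\ell(\delta_D)\}\qquad\text{w.h.p.}
\end{equation}

Every state in the invariant set $K^\Phi$ has margin at most $\delta_D$.
Indeed, a state of larger margin differs from $\Id/D$, whose margin is
negative. Moving it slightly towards $\Id/D$, the unique minimizer of $\Phi$ on
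$\cS$, keeps the margin above $\delta_D$ and lowers $\Phi$ strictly. For a
state in $K^\Phi$ this contradicts the definition of $\ell(\delta_D)$.

Consider a $\Gamma$-feasible sequence in $K^\Phi$, with limits $m,w,p$ along a
subsequence. By the previous paragraph and Proposition~\ref{prop:feas},
\[
W(m\wedge m_+)\le w\le W(m).
\]
Lemma~\ref{lem:W} forces $m\le m_+$, and then $W(m)=w\ge0$. The equality case
of Proposition~\ref{prop:feas} applies, and we conclude that
\begin{equation}\label{eq:limits}
m\in[m_-,m_+],\qquad\Delta(x)\to0,\qquad p=f_c(m).
\end{equation}
Since $f_c$ is nondecreasing, the theorem follows from part 2) of
Corollary~\ref{cor:transfer} and \eqref{eq:K}.
\end{proof}

\section{Dependence on the entropy}\label{sec:entropy}

In this section $1<c<6$. For $0<a<1$ and $u,w\ge0$ put
\[
T_a(u,w):=\inf_{z>2}N_a(z)\big((z-2)u+w\big).
\]
This function is nondecreasing in both variables, and $E_a(m)=T_a(1-m,W(m))$ by
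\eqref{eq:W}. For $m\in(m_-,m_+]$, an \emph{$m$-profile} is a bounded
nondecreasing function $g\ge0$ on $[-2,2]$ with
\[
\int g\,d\mu\le1-m,\qquad\int(2-y)g\,d\mu<W(m).
\]
Since $W(m)>0$, there are $m$-profiles of mass exactly $1-m$, supported near
$y=2$. We write $\|g\|_a:=(\int g^a\,d\mu)^{1/a}$.

\begin{lem}[The limit problem]\label{lem:E}
Let $0<a<1$. The function $E_a$ is upper semicontinuous and strictly concave on
$[m_-,m_+]$, so it has a unique maximizer. For $m>m_-$, the value $E_a(m)$ is
the supremum of $\|g\|_a$ over all $m$-profiles.
\end{lem}

\begin{proof}
As $\mu$ is centered, $(z-b)N_a(z)=1-b/z+O(z^{-2})$ for large $z$, uniformly in
$b\in[1,2]$. The infimum in \eqref{eq:Ea} may therefore be restricted to
$z\le z_0$, with $z_0$ independent of $m$. For these $z$, the functions
$m\mapsto N_a(z)((z-2)(1-m)+W(m))$ have second derivative at most
$-N_a(z_0)/2$. This proves the first claim.

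By H\"older's inequality, every $g\ge0$ satisfies
\begin{equation}\label{eq:holder}
\|g\|_a\le N_a(z)\int(z-y)g\,d\mu ,
\end{equation}
with equality for multiples of $(z-y)^{-1/(1-a)}$. So $\|g\|_a\le E_a(m)$ for
every $m$-profile. Conversely, put $u=1-m$ and $w=W(m)\in(0,u]$. Let $g_z$ be
the multiple with $\int(2-y)g_z\,d\mu=w$, and let $u_z$ be its mass. Then
$\|g_z\|_a=N_a(z)((z-2)u_z+w)$, and $u_z\to w/2<u$ as $z\to\infty$. If $u_z=u$
for some $z$, then $\|g_z\|_a\ge E_a(m)$. Otherwise $u_z<u$ for all $z>2$, and
\[
\|g_z\|_a\ge\frac{w}{(z-2)u+w}\,E_a(m),
\]
where the right-hand side tends to $E_a(m)$ as $z\to2$. In both cases
$(1-\eps)g_z$ is an $m$-profile for $0<\eps<1$, and the claim follows.
\end{proof}

\begin{prop}[Selection of the condensate]\label{prop:select}
Let $\varphi$ have index $a\in(0,1]$, let $\Phi=\Tr[\varphi(\cdot)]$, and let
$K^\Phi$ be as in \eqref{eq:K}. If $x$ is a sequence of spectra of states in
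$K^\Phi$, defined for infinitely many $D$, with $\Delta(x)\to0$, then
\[
x_1\wedge m_+\to m_a\qquad\text{and}\qquad(x_1+x_2)\wedge m_+\to m_a .
\]
\end{prop}

\begin{proof}
We may assume that $x_1\to m$ and $x_1+x_2\to\bar m$. Put
$\hat m:=m\wedge m_+$. Then $w(x)\to W(\hat m)$, so $W(\hat m)\ge0$ and
$\hat m\ge m_-$. On spectra, $\Phi$ is a constant minus
$S(x):=\sum_j\eta(x_j)$. The function $\eta$ is nonnegative and strictly
concave, with $\eta(0)=0$.

\underline{Step 1: competitors}. Fix $m'\in(m_-,m_+]$ and an $m'$-profile $g$.
Start from the vector with entries $\int_{I_j}g\,d\mu$, add $m'$ to its first
entry, and spread the missing mass evenly over the first $\lceil\sqrt D\rceil$
entries. The resulting spectrum $x'$ satisfies $x_1'\to m'$, $x_2'\to0$ and
$w(x')\to\int(2-y)g\,d\mu$. Hence $\liminf\Delta(x')>0$, and the definition of
$K^\Phi$ gives
\begin{equation}\label{eq:compete}
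S(x)\ge S(x')\qquad\text{for large }D .
\end{equation}

\underline{Step 2: the case $\eta'(0)<\infty$}. Here $a=1$. The function
$\omega(t):=\eta'(0)t-\eta(t)$ is nonnegative, strictly increasing, and $o(t)$
at zero. Since $S(x)=\eta'(0)-\sum_j\omega(x_j)$, inequality \eqref{eq:compete}
gives $\omega(m)+\omega(\bar m-m)\le\omega(m')$. Letting $m'\to m_-$ and using
$m\ge m_-$, we obtain $m=\bar m=m_-$.

\underline{Step 3: the case $\eta'(0)=\infty$}. Now $D\eta(1/D)\to\infty$. The
concave functions $\eta_D(t):=\eta(t/D)/\eta(1/D)$ converge to $t^a$. The
convergence is uniform on bounded intervals, where they are eventually
monotone. By concavity, $\eta_D(t)\le t\,\eta_D(A)/A$ for $t\ge A$. Taking $A$
large, we see that for every $\eps>0$ and large $D$,
\[
\eta_D(t)\le t^a+\eps(1+t),\qquad0\le t\le D .
\]
Divide \eqref{eq:compete} by $D\eta(1/D)$. On the left, the first two terms
vanish in the limit. On the right, we drop the first $\lceil\sqrt D\rceil$
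terms and use the boundedness of $g$ and Jensen's inequality. We get
\begin{equation}\label{eq:bulk}
\liminf\frac1D\sum_{j\ge3}(Dx_j)^a\ge\int g^a\,d\mu .
\end{equation}

If $a=1$, choose $g$ of mass $1-m'$. Then \eqref{eq:bulk} reads $\bar m\le m'$,
and again $m=\bar m=m_-$.

If $a<1$, H\"older's inequality gives, for every $z>2$,
\[
\frac1D\sum_{j\ge3}(Dx_j)^a\le\Big(\sum_{j\ge3}x_j(z-\gamma_j)\Big)^a
\Big(\frac1D\sum_j(z-\gamma_j)^{-\frac a{1-a}}\Big)^{1-a}.
\]
The right-hand side tends to the $a$-th power of
$N_a(z)((z-2)(1-\bar m)+W(\hat m))$. By \eqref{eq:bulk} and Lemma~\ref{lem:E},
\[
T_a\big(1-\bar m,W(\hat m)\big)\ge\sup_{m_-<m'\le m_+}E_a(m')=\max E_a ,
\]
where the equality follows from concavity. By the monotonicity of $T_a$, and of
$W$ on $[0,m_+]$, the left-hand side is at most $E_a(\hat m)$ and at most
$E_a(\bar m\wedge m_+)$. Both points therefore equal the unique maximizer
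$m_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{eq:limits} and Proposition~\ref{prop:select}, almost surely the
fidelity tends to $f_c(m_a)$ along every $\Gamma$-feasible sequence in
$K^\Phi$. Part 2) of Corollary~\ref{cor:transfer} and \eqref{eq:K} prove 1).

By \eqref{eq:K} and Corollary~\ref{cor:margin}, there is a deterministic
sequence $\eps_D\to0$ such that w.h.p.\ $\pi^\varphi$ belongs to the set of
states in $K^\Phi$ with $|\Delta|\le\eps_D$. Proposition~\ref{prop:select}
applies to every sequence in these sets, so its two limits are uniform on them.
When $m_a<m_+$, they say that $x_1\to m_a$ and $x_2\to0$. This proves 2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We prove 1). The inequality $m_-<m_+$ is part of Lemma~\ref{lem:W}. For $c\ge4$
we have $b=2$ and $s=(6-c)/4$ at $m_-$, which gives the value of $f_c(m_-)$.

We prove 2). Write $z=r+1/r$ with $0<r<1$. Then
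$N_{1/2}(z)=\int(z-y)^{-1}d\mu=r$, so
\[
E_{1/2}(m)=(1-m)\inf_{0<r<1}(1-br+r^2)=\tfrac14(1-m)(4-c+2m).
\]
Over $m\ge0$ this is maximal at $(c-2)_+/4\ge m_-$. If $m=(c-2)/4\ge0$, then
$c-(1+2\sqrt m+3m)=(1-\sqrt m)^2>0$, so $m<m_+$.

We prove 3). The assumption implies $a<1/3$. Hence $g=(2-y)^{-1/(1-a)}$ is
$\mu$-integrable and $N_a(2)<\infty$. Under the probability measure
proportional to $g\,d\mu$, the variable $(2-y)/4$ has the Beta law with
parameters $\frac32-\frac1{1-a}$ and $\frac32$. The mean of $2-y$ is therefore
\[
2-\frac2{2-3a}\ge1-\sqrt{m_+}=\frac{W(m_+)}{1-m_+},
\]
where the inequality is the assumption on $a$. Rescale $g$ so that
$\int(2-y)g\,d\mu=W(m_+)$. Its mass is then at most $1-m_+$. By
\eqref{eq:holder} and its equality case, for all $m\in[m_-,m_+]$,
\[
E_a(m_+)\ge\|g\|_a=N_a(2)W(m_+)\ge N_a(2)W(m)\ge E_a(m).
\]
So $m_a=m_+$. The value of $f_c(m_+)$ follows from $s(m_+)=1-\sqrt{m_+}$.

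We prove 4). Fix $m\in(m_-,m_+]$. By Lemma~\ref{lem:E}, the function
$a\mapsto E_a(m)$ is both an infimum and a supremum of continuous functions, so
it is continuous on $(0,1)$. It is at most $1-m$, as we see by letting
$z\to\infty$. Testing with an $m$-profile of mass $1-m$ shows that it tends to
$1-m$ as $a\to1$. Thus, as $a\to a_0\in(0,1]$, the concave functions $E_a$
converge pointwise on $(m_-,m_+]$. The limit increases strictly to the left of
$m_{a_0}$ and decreases strictly to its right. Comparing the values at two
points on either side of $m_{a_0}$, concavity gives $m_a\to m_{a_0}$. The last
claim follows from 1), 3) and the intermediate value theorem.
\end{proof}

\end{document}
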